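# Asynchronous Gossip Optimization with Constant Stepsizes: The Worst-Case Error on Every Network

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the gossip stochastic subgradient algorithm with uncoordinated constant stepsizes, for which Ram, Nedić and Veeravalli [1] proved limiting error bounds in terms of the spectral gap. We determine its worst-case limiting error up to absolute constants, on every connected network, for both strongly convex and general convex functions. The upper bounds need no new assumptions, and the lower bounds match them whenever the stepsizes are below an explicit threshold. The error is governed by the stepsizes that a random walk collects before it reaches a set carrying half of the weight of the network.

## 1 Introduction

In the algorithm analyzed in [1], two neighboring agents meet at random, as in the gossip scheme of [2]. They average their estimates, and each takes a noisy projected subgradient step with its own constant stepsize. For $m$ agents, the error bounds of [1] contain a term linear in the mismatch of the stepsizes, and a network factor equal to $\sqrt m$ divided by the spectral gap. The later bound of Lee and Nedić [3], for a random projection variant, also has a linear mismatch term and an inverse gap.

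Sharper spectral bounds are known for related nonsmooth methods. For dual averaging, Duchi, Agarwal and Wainwright [4] bound the error of each agent using the inverse gap times a logarithm, and they give a lower bound in terms of the gap. Even, Koloskova and Massoulié [5] treat unconstrained asynchronous methods, with an inverse-gap bound at a point averaged over all agents. Olshevsky [6] shows by example that dependence on the network can persist in the limit. Wu et al. [7] obtain last-iterate rates that are optimal in the horizon, with constants that depend on the gap. For smooth synchronous problems, there are bounds that use the whole spectrum [8], and the stationary variance is independent of the topology to first order [9]. To our knowledge, the worst-case error of a nonsmooth method of this kind has not been determined on an arbitrary given network.

We determine it for the algorithm of [1]. For instance, suppose that all agents update equally often with a small stepsize $\alpha$, the subgradients are bounded by $C$, and the noise variance is at most $\nu^2$. Then the worst-case limiting error in the average objective, at the worst agent, is of exact order
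$$\alpha\,(C^2t_{\rm mix}+\nu^2),$$
where $t_{\rm mix}$ is the mixing time of the network. In the strongly convex case an averaged hitting time replaces $t_{\rm mix}$. It never exceeds the relaxation time (the inverse gap of the random walk), and it can be smaller by a factor of order $m$. In both formulas the noise variance carries no network factor. For unequal stepsizes we also find the exact order of the mismatch term, which is quadratic in the strongly convex case.

Some of our tools are borrowed. It is known that unequal update rates reweight the objective [10]. Keeping the energy dissipated by averaging is related to the penalty view of decentralized gradient descent [11]. We use the Moreau envelope as a potential, as in [12]. The maximum principle, splitting at a median, Gaussian projection and the discrete Picone inequality are classical.

## 2 Problem, algorithm and assumptions

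Norms are Euclidean. We write $a\asymp a'$ when the ratio of $a$ and $a'$ lies between two positive absolute constants. The agents $V=\{1,\dots,m\}$, $m\ge2$, are the vertices of an undirected graph, and their task is to
$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{over } x\in X\subseteq\mathbb R^n. \tag{1}$$
Let $x^*$ be a solution and $f^*=f(x^*)$.

At time $k$, independently of the past, a uniformly chosen agent $I_k$ contacts a neighbor $J_k$. Agent $i$ chooses its neighbor $j$ with probability $P_{ij}>0$. The two agents $i\in\{I_k,J_k\}$ set
$$x_{i,k}=P_X\big[v_k-\alpha_i(\nabla f_i(v_k)+\epsilon_{i,k})\big],\qquad v_k=\tfrac12(x_{I_k,k-1}+x_{J_k,k-1}), \tag{2}$$
and the other agents keep their estimates. Here $P_X$ is the projection on $X$, $\nabla f_i$ is a subgradient, $\alpha_i>0$, and $x_{i,0}\in X$. Let $\mathcal F_k$ be the history up to time $k$. Our assumptions are those of [1].

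**Assumption 1.** *The graph is connected.*

**Assumption 2.** *$X$ is compact and convex, with diameter at most $C_X$. Each $f_i$ is convex on a neighborhood of $X$, and $\|\nabla f_i\|\le C$ on $X$, where $C>0$.*

**Assumption 3.** *Conditionally on $\mathcal F_{k-1},I_k,J_k$, each error $\epsilon_{i,k}$ has mean zero and second moment at most $\nu^2$.*

Put $G^2=C^2+\nu^2$. This bounds the conditional second moment of $\nabla f_i(v_k)+\epsilon_{i,k}$.

The edge $\{i,j\}$ is used with probability $p_{ij}=(P_{ij}+P_{ji})/m$. Agent $i$ updates with probability $\gamma_i=\sum_jp_{ij}\ge1/m$, and $\sum_i\gamma_i=2$. Define
$$\omega_i=\gamma_i\alpha_i,\quad \Omega=\sum_i\omega_i,\quad w_i=\frac{\omega_i}{\Omega},\quad \alpha_w=\sum_iw_i\alpha_i,\quad\bar\alpha=\max_i\alpha_i.$$
We call the stepsizes *balanced* if all $\omega_i$ are equal. Let $F=\sum_iw_if_i$, let $z$ minimize $F$ over $X$, and let $F^*=F(z)$.

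A set $S\subset V$ is *light* if $w(S)=\sum_{i\in S}w_i\le1/2$. A *median* of $u\in\mathbb R^m$ is an entry $M$ of $u$ such that $\{i:u_i<M\}$ and $\{i:u_i>M\}$ are both light.

## 3 Preliminaries

We first quantify the mismatch. Let $1/\kappa$ be a median of the vector $w$ itself, and put
$$b=\sum_i|1-\kappa w_i|.$$
Then
$$f-\kappa F\ \text{ is $bC$-Lipschitz on }X. \tag{3}$$
The agents with $w_i\le1/\kappa$ have total weight at least $1/2$, so $\kappa\le2m$.

Let $s_i$ be the sign of $1-\kappa w_i$ when this number is nonzero. By the median property, the remaining $s_i\in[-1,1]$ can be chosen so that
$$\sum_iw_is_i=0,\qquad\text{and hence}\qquad\sum_is_i=b. \tag{4}$$
It follows that $b\le\sum_i|1-\kappa'w_i|$ for every $\kappa'$. In particular $b\le m(1-1/\rho)$, where $\rho=\max_i\omega_i/\min_i\omega_i$. For balanced stepsizes, $b=0$ and $\kappa=m$.

We next define the network parameters. For scalars $u_i$, and for scalars or vectors $x_i$, let
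$$(Lu)_i=\sum_jp_{ij}(u_i-u_j),\qquad\mathcal D(x)=\sum_{i<j}p_{ij}\|x_i-x_j\|^2.$$
Let $\lambda_2>0$ be the second smallest eigenvalue of $L$. In the notation of [1], $\lambda_2=2(1-\sqrt\lambda)$. Sums $\sum_{i,j}$ below run over ordered pairs.

Let $Z_t$ be the random walk with transition probabilities $p_{ij}/\gamma_i$, and let $\tau_S=\min\{t\ge0:Z_t\notin S\}$. For a light set $S$ and a vector $a\ge0$, put
$$h^{S,a}_r=\mathsf E\Big[\sum_{t<\tau_S}a_{Z_t}\,\Big|\,Z_0=r\Big],\qquad H_r[a]=\max_{S\text{ light}}h^{S,a}_r.$$
The vector $h=h^{S,a}$ vanishes off $S$. On $S$ it satisfies $(Lh)_i=\gamma_ia_i$ and $h_i\ge a_i$. With $\alpha=(\alpha_i)$ and $\alpha^2=(\alpha_i^2)$, define
$$H_r=H_r[\alpha],\qquad Q_r=H_r[\alpha^2],\qquad T_r=H_r[\mathbf 1],\qquad H=\max_{S\text{ light}}w^Th^{S,\alpha}.$$
Let $\bar H=\max_rH_r$ and $\bar Q=\max_rQ_r$. Since $\alpha_i\le\bar H$ on every light set, $\bar Q\le\bar H^2$. The errors will be expressed through
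$$B=C^2H+G^2\alpha_w,\qquad\Psi_r=B+C^2H_r+CG\min\{H_r,\sqrt{Q_r}\},\qquad\Psi=\max_r\Psi_r. \tag{5}$$

We use the maximum principle in the following form: if $S\ne V$, $Lu\le Lu'$ on $S$, and $u\le u'$ off $S$, then $u\le u'$ everywhere.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) If $u\ge0$, $a\ge0$ and $(Lu)_i\le\gamma_ia_i$ for all $i$, then $u_r\le2w^Tu+H_r[a]$ for all $r$.*

*(b) If $|(Lu)_i|\le A\omega_i$ for all $i$, then $\max_iu_i-\min_iu_i\le2A\bar H$.*

*Proof.* For (a), the set $S=\{i:u_i>2w^Tu\}$ is light by Markov's inequality. Apply the maximum principle with $u'=(2w^Tu)\mathbf 1+h^{S,a}$. For (b), let $M$ be a median of $u$. The same comparison on $\{i:u_i>M\}$ gives $u_i\le M+A\bar H$ for all $i$. Applied to $-u$, it gives $u_i\ge M-A\bar H$. □

The next lemma replaces the usual spectral estimate of the disagreement.

**Lemma 2.** *Let Assumption 1 hold. For any $x_1,\dots,x_m\in\mathbb R^n$,*
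$$\sum_{i,j}w_iw_j\|x_i-x_j\|\le\sqrt{4\pi H\,\mathcal D(x)/\Omega}.$$

*Proof.* Let $u\in\mathbb R^m$ be supported on a light set $S$, and let $h=h^{S,\alpha}$. We have $\mathcal D(h)=\omega^Th\le\Omega H$. By the Cauchy–Schwarz inequality,
$$\omega^Tu=h^TLu\le\sqrt{\Omega H\,\mathcal D(u)}.$$
Now let $u$ be arbitrary, and shift it so that $0$ is a median. Its positive and negative parts have light supports, and $\mathcal D(u^+)+\mathcal D(u^-)\le\mathcal D(u)$. Hence
$$\sum_{i,j}w_iw_j|u_i-u_j|\le2w^T(u^++u^-)\le\sqrt{8H\,\mathcal D(u)/\Omega}.$$
Apply this to $u_i=g^Tx_i$, where $g$ is a standard Gaussian vector. We have $\mathsf E|u_i-u_j|=\sqrt{2/\pi}\,\|x_i-x_j\|$ and $\mathsf E\mathcal D(u)=\mathcal D(x)$, so Jensen's inequality completes the proof. □

For a state $x=(x_1,\dots,x_m)$, write $x_{ij}=(x_i+x_j)/2$. We use the same convention for other quantities indexed by the agents.

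**Lemma 3.** *Let Assumptions 1–3 hold, and let $f_i-\frac{\sigma_i}2\|\cdot\|^2$ be convex on $X$, with $\sigma_i\ge0$. Put $U_k=\sum_i\|x_{i,k}-z\|^2$. Then, writing $x_i=x_{i,k-1}$,*
$$\mathsf E[U_k\mid\mathcal F_{k-1}]\le U_{k-1}-\frac{\mathcal D(x)}8-2\Omega\sum_rw_r(F(x_r)-F^*)-\sum_{i,j}p_{ij}\alpha_i\sigma_i\|x_{ij}-z\|^2+51\,\Omega B.$$

*Proof.* Averaging along $\{i,j\}$ lowers the sum of squared distances to $z$ by exactly $\|x_i-x_j\|^2/2$. The expected decrease is therefore $\mathcal D/2$, where $\mathcal D=\mathcal D(x)$. Since the projection is nonexpansive, the subsequent step of agent $i$ changes its squared distance, in conditional mean, by at most
$$-2\alpha_i(f_i(x_{ij})-f_i(z))-\alpha_i\sigma_i\|x_{ij}-z\|^2+\alpha_i^2G^2.$$
We multiply by $p_{ij}$ and sum, noting that $\sum_{i,j}p_{ij}\alpha_i^2=\Omega\alpha_w$. By the Lipschitz property,
$$f_i(x_{ij})\ge\sum_rw_r\big(f_i(x_r)-C\|x_i-x_r\|\big)-\tfrac C2\|x_i-x_j\|.$$
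Lemma 2 and the Cauchy–Schwarz inequality then give
$$-2\sum_{i,j}p_{ij}\alpha_i(f_i(x_{ij})-f_i(z))\le-2\Omega\sum_rw_r(F(x_r)-F^*)+4C\sqrt{\pi\Omega H\mathcal D}+C\sqrt{2\Omega\alpha_w\mathcal D}.$$
The last two terms are at most $\mathcal D/4+16\pi C^2\Omega H$ and $\mathcal D/8+4C^2\Omega\alpha_w$, respectively. The claim follows because $16\pi<51$. □

## 4 Error Bounds

We begin with the strongly convex case.

**Proposition 1.** *Let the assumptions of Lemma 3 hold, with $2\alpha_i\sigma_i\le1$ for all $i$ and $\sum_i\sigma_i>0$. Let $\mu$ be the smallest eigenvalue of $L+\mathrm{diag}(\omega_i\sigma_i)$, and let $\Delta=\min\{C_X,\,2bC/\sum_i\sigma_i\}$. Then $\|z-x^*\|\le\Delta$, and for all $k$,*
$$\sum_i\mathsf E\|x_{i,k}-x^*\|^2\le2m\Delta^2+\frac{1632\,\Omega B}{\mu}+2mC_X^2\Big(1-\frac\mu{16}\Big)^k.$$
*Moreover,*
$$\mu\ge\min_i\omega_i\sigma_i\qquad\text{and}\qquad\mu\ge\frac1{3m}\min\Big\{\sum_i\omega_i\sigma_i,\ \lambda_2\Big\}. \tag{6}$$

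*Proof.* Strong convexity, relation (3) and $F(z)\le F(x^*)$ give
$$\tfrac12\Big(\sum_i\sigma_i\Big)\|z-x^*\|^2\le f(z)-f^*\le bC\|z-x^*\|.$$
Thus $\|z-x^*\|\le\Delta$.

In Lemma 3, let $M=\sum_i\omega_i\sigma_i\|x_i-z\|^2$. From $\|x_{ij}-z\|^2\ge\frac12\|x_i-z\|^2-\frac14\|x_i-x_j\|^2$ we get
$$\sum_{i,j}p_{ij}\alpha_i\sigma_i\|x_{ij}-z\|^2\ge M/2-\mathcal D(x)/4.$$
We keep a quarter of this nonnegative sum and discard the function values. This gives
$$\mathsf E[U_k\mid\mathcal F_{k-1}]\le U_{k-1}-\frac{\mathcal D(x)+M}{16}+51\,\Omega B\le\Big(1-\frac\mu{16}\Big)U_{k-1}+51\,\Omega B.$$
Testing with the vector $\mathbf 1$ shows that $\mu\le1$. The error bound follows by iterating and using $\|x_{i,k}-x^*\|^2\le2\|x_{i,k}-z\|^2+2\Delta^2$.

The first inequality in (6) holds because $L$ is positive semidefinite. For the second, write $u=\bar u\mathbf 1+u'$ with $u'\perp\mathbf 1$. Then $\bar u^2\le2u_i^2+2\|u'\|^2$ for every $i$. Averaging with weights proportional to $\omega_i\sigma_i$, we obtain
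$$\|u\|^2\le2m\,\frac{\sum_i\omega_i\sigma_iu_i^2}{\sum_i\omega_i\sigma_i}+(2m+1)\frac{u^TLu}{\lambda_2},$$
which implies the claim. □

Suppose that all $\sigma_i$ equal $\sigma$, and that $\rho\le3$ or $\Omega\sigma\le\lambda_2$. Then $\mu\ge\Omega\sigma/(3m)$, and so
$$\limsup_{k\to\infty}\frac1m\sum_i\mathsf E\|x_{i,k}-x^*\|^2=O\Big(\Big(\frac{bC}{m\sigma}\Big)^2+\frac B\sigma\Big), \tag{7}$$
with an absolute constant.

For general convex functions, Lemma 3 controls a weighted average of the agents' errors. To pass to a single agent, we apply the maximum principle to the errors themselves. This avoids estimating the distance of that agent from the others.

**Proposition 2.** *Let Assumptions 1–3 hold. For every agent $r$ and every $k\ge1$,*
$$\frac1k\sum_{t=1}^k\mathsf E[F(x_{r,t-1})]-F^*\le51\,\Psi_r+\frac mk\Big(\frac{C_X^2}\Omega+2CC_XT_r\Big). \tag{8}$$
*Consequently,*
$$\limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathsf E[f(x_{r,t-1})]-f^*\le bCC_X+51\,\kappa\Psi_r. \tag{9}$$

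*Proof.* Let $\varphi$ be convex on $X$ with $0\le\varphi\le F-F^*$. Suppose that there are numbers $a_i\ge0$ such that every updating agent $i$ satisfies
$$\mathsf E[\varphi(x_{i,t})\mid\mathcal F_{t-1},I_t,J_t]\le\varphi(v_t)+a_i. \tag{10}$$
By convexity,
$$\mathsf E\varphi(x_{i,t})-\mathsf E\varphi(x_{i,t-1})\le\tfrac12\sum_jp_{ij}\,\mathsf E[\varphi(x_{j,t-1})-\varphi(x_{i,t-1})]+\gamma_ia_i.$$
Put $u_i=\frac1k\sum_{t=1}^k\mathsf E\varphi(x_{i,t-1})$. Summing over $t$, and using $0\le\varphi\le CC_X$ and $m\gamma_i\ge1$, we get
$$(Lu)_i\le\gamma_i(2a_i+2mCC_X/k).$$
Summing the inequality of Lemma 3 over time gives $2w^Tu\le51B+mC_X^2/(\Omega k)$. Since $H_r[\cdot]$ is sublinear, Lemma 1(a) yields
$$u_r\le51B+2H_r[a]+\frac mk\Big(\frac{C_X^2}\Omega+2CC_XT_r\Big). \tag{11}$$

We make two choices of $\varphi$. The first is $\varphi=F-F^*$. Then (10) holds with $a_i=CG\alpha_i$, and $2H_r[a]=2CGH_r$.

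The second is the Moreau envelope
$$\varphi(x)=\min_{y\in X}\Big\{F(y)-F^*+\frac{\|x-y\|^2}{2\delta}\Big\},\qquad\delta>0.$$
It is convex and nonnegative, and $\varphi\le F-F^*\le\varphi+\delta C^2/2$ on $X$. Let $y$ attain the minimum at $x=v_t$. Strong convexity of the minimized function gives $\|v_t-y\|^2/\delta\le F(v_t)-F(y)$, so $\|v_t-y\|\le\delta C$. Using this same $y$ at the point $x_{i,t}$, we have
$$\varphi(x_{i,t})\le F(y)-F^*+\frac1{2\delta}\|v_t-y-\alpha_i(\nabla f_i(v_t)+\epsilon_{i,t})\|^2.$$
Thus (10) holds with $a_i=C^2\alpha_i+G^2\alpha_i^2/(2\delta)$. After replacing $\varphi$ by $F-F^*$ on the left of (11), the term $2H_r[a]$ is replaced by at most
$$2C^2H_r+G^2Q_r/\delta+\delta C^2/2.$$
Its infimum over $\delta$ is $2C^2H_r+CG\sqrt{2Q_r}$. The better of the two choices proves (8).

Finally, (3) gives $f(x)-f^*\le\kappa(F(x)-F^*)+bCC_X$ on $X$, which proves (9). □

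By convexity, both bounds also hold for the running average of each agent's iterates.

To compare with [1], let $h=h^{S,\alpha}$ for a light set $S$, and let $h'$ be $h$ minus its arithmetic mean. Zero is a median of $h$, and medians minimize weighted absolute deviation. Hence
$$\lambda_2\|h'\|^2\le\mathcal D(h)=\omega^Th\le\sum_i\omega_i|h_i'|\le\|\omega\|\,\|h'\|.$$
Put $\bar\omega=\max_i\omega_i$. Since $h$ vanishes somewhere and $\Omega\le2\bar\alpha$, it follows that
$$\Omega H\le\frac{\|\omega\|^2}{\lambda_2}\le\frac{2\bar\alpha\bar\omega}{\lambda_2},\qquad\bar H\le\frac{\sqrt2\,\|\omega\|}{\lambda_2}\le\frac{2\sqrt2\,\bar\alpha}{\lambda_2}. \tag{12}$$
The corresponding factors in [1] are of order $\sqrt m\,\bar\alpha\bar\omega/\lambda_2$ and at least $\sqrt m\,\bar\alpha/\lambda_2$. So, up to absolute constants, both network terms improve by at least $\sqrt m$ on every network.

## 5 Matching Lower Bounds

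Fix the network, the stepsizes, $C$ and $\nu$. An *instance* consists of a set $X$, functions, subgradients, errors and initial points satisfying Assumptions 2 and 3. Put
$$\Lambda=\max\{\bar H,\bar\alpha\},\qquad\ell=\frac BC+\frac{CG^2\Lambda^2}B.$$
Note that $\ell\ge2G\Lambda$ and $\Psi\le B+2CG\Lambda\le2C\ell$. Multiplying all stepsizes by a number multiplies $\ell$ by that number. The conditions on $\ell$ below therefore hold for small enough stepsizes, whatever their ratios.

For a bounded function $\phi$ of the state, let $\langle\phi\rangle$ be the limit of $\frac1k\sum_{t<k}\mathsf E[\phi(\text{state at time }t)]$. For each instance, we take these limits along one subsequence on which the finitely many averages that we use converge. A lower bound on $\langle\phi\rangle$ also bounds the limit superior of the time averages, and that of the expectations.

The expected increment of a bounded function of the state has time average zero. Fix a coordinate, and let $u_i$ be the average $\langle\cdot\rangle$ of that coordinate of $x_i$. Let $\delta_{ij}$ be the conditional mean displacement in that coordinate when agent $i$ steps from $x_{ij}$. Then
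$$(Lu)_i=2\sum_jp_{ij}\langle\delta_{ij}\rangle,\qquad\sum_{i,j}p_{ij}\langle\delta_{ij}\rangle=0. \tag{13}$$
Since $|\delta_{ij}|\le\alpha_iG$, Lemma 1(b) gives
$$\max_iu_i-\min_iu_i\le4G\Lambda. \tag{14}$$

In the main construction, disagreement in one coordinate pushes all agents away from the optimum in a second coordinate.

**Lemma 4.** *There are absolute constants $c_1>0$ and $K_1\ge1$ with the following property. Let Assumption 1 hold and let $0<\sigma\le C/(K_1\ell)$. Among instances with $n\le2$, diameter at most $C/\sigma$, all $f_i$ $\sigma$-strongly convex, and $z=0$,*

*(a) there is one with $\langle\|x_r\|^2\rangle\ge c_1B/\sigma$ for all $r$;*

*(b) for each $r$, there is one with $\langle F(x_r)-F^*\rangle\ge c_1C^2H_r$.*

*Proof.* The hypothesis implies
$$\sqrt{K_1}\,G\Lambda\le\sqrt{B/\sigma}\le\frac C{\sqrt{K_1}\,\sigma},\qquad\sigma\Lambda\le\frac1{K_1}. \tag{15}$$
Splitting at a median index partitions $V$ into one agent and two light sets. Each light set $S$ satisfies $\sum_{i\in S}w_i\alpha_i\le H$. Thus $\alpha_w\le2H+\max_iw_i\alpha_i$, and one of
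$$C^2H,\qquad C^2\max_iw_i\alpha_i,\qquad\nu^2\alpha_w$$
lies in $[B/5,B]$. Steps 2–4 treat these three cases. Each uses a length $R$ with $B/(3600\sigma)\le R^2\le B/\sigma$.

Put $c=C/6$. By (15), we can fix $K_1$ so large that
$$200\,G\Lambda\le R\le2c/\sigma,\qquad\sigma\Lambda\le1/4. \tag{16}$$
For (a), by Jensen's inequality, it suffices to show that the first coordinate of every agent has average at least $R/40$.

*Step 1: a common estimate.* Write points of the plane as $(\xi,y)$. Steps 2 and 3 use no noise, a set $X=[0,2c/\sigma]\times I$ with $I$ an interval, and functions which on $X$ have the form
$$f_i(\xi,y)=\frac\sigma2\xi^2+\psi_i(y)-c\min\{|y|,\,d_i\xi/R\}.$$
Here $0\le d_i\le C\Lambda\le R$, and $R^2=c\bar d/(10\sigma)$ with $\bar d=\sum_iw_id_i>0$. We claim that it is enough to verify
$$\sum_{i,j}p_{ij}\alpha_i\big\langle\min\{|y_{ij}|,d_i\}\big\rangle\ge\Omega\bar d/10. \tag{17}$$

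Let $g_{ij}$ be the first component of $\nabla f_i(x_{ij})$. It equals $\sigma\xi_{ij}-\theta cd_i/R$ for some $\theta\in[0,1]$, so $g_{ij}^2\le\sigma^2\xi_{ij}^2+c^2d_i/R$. The projection acts coordinatewise, and neither averaging nor projection increases $\sum_i(\xi_i-R)^2$. The time average of the increments of this sum, together with the subgradient inequality, gives
$$\sum_{i,j}p_{ij}\alpha_i\big\langle f_i(\xi_{ij},y_{ij})-f_i(R,y_{ij})\big\rangle\le\frac12\sum_{i,j}p_{ij}\alpha_i^2\langle g_{ij}^2\rangle.$$
The difference of function values on the left is at least
$$\frac\sigma2\xi_{ij}^2-\frac\sigma2R^2-\frac{cd_i}R\xi_{ij}+c\min\{|y_{ij}|,d_i\}.$$
As $\alpha_i\sigma\le1$, the terms in $\xi_{ij}^2$ on the left dominate those on the right. Dividing by $\Omega$ and using (17), we get
$$\frac{c\bar d}{20}=\frac{c\bar d}{10}-\frac{\sigma R^2}2\le\frac{c\bar d}R\Big(\max_i\langle\xi_i\rangle+\frac{c\Lambda}2\Big).$$
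By (14) and (16), $\langle\xi_r\rangle\ge R/20-5G\Lambda\ge R/40$ for every $r$, as claimed.

*Step 2: the case $C^2H\ge B/5$, and part (b).* Let $S$ attain $H$. Put $h=h^{S,\alpha}$ and $d_i=5ch_i/2$, so that $R^2=c^2H/(4\sigma)$. Take $I=[0,2c/\sigma]$, start all agents at $0$, and let
$$f_i(\xi,y)=\frac\sigma2(\xi^2+y^2)+\begin{cases}-cy-c\min\{y,d_i\xi/R\},&i\in S,\\ 3cy,&i\notin S.\end{cases}$$
These functions are $\sigma$-strongly convex on $\mathbb R^2$. Their subgradients on $X$ have norm at most $\sqrt{29}\,c<C$. Since $S$ is light, $F(x)\ge\sigma\|x\|^2/2+cy/2$ on $X$. As $F(0)=0$, we have $z=0$.

Define an auxiliary process $Y$, started at zero and driven by the same edges, and include it in the state. Off $S$ it stays at zero. When $i\in S$ meets $j$, the value $Y_i$ is replaced by $(1-\alpha_i\sigma)Y_{ij}+\alpha_i$. At such a meeting, the new $y_i$ is at least $\min\{2c/\sigma,\,(1-\alpha_i\sigma)y_{ij}+c\alpha_i\}$. By induction,
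$$0\le Y_i\le1/\sigma\qquad\text{and}\qquad y_i\ge cY_i.$$

The averages $u_i=\langle Y_i\rangle$ vanish off $S$, and on $S$ they satisfy
$$(Lu)_i=2\omega_i-2\sigma\alpha_i\sum_jp_{ij}u_{ij}.$$
The maximum principle gives $u\le2h$. Then $\sigma u_{ij}\le1/2$ by (16), so $Lu\ge\omega$ on $S$. Therefore
$$h\le u\le2h,\qquad\sum_jp_{ij}u_{ij}=\gamma_iu_i-\tfrac12(Lu)_i\le2\gamma_ih_i\quad(i\in S). \tag{18}$$

Next consider the increments of $\sum_iY_i^2$. Averaging decreases this sum by $\mathcal D(Y)/2$ in conditional mean. The step of $i\in S$ adds at most $2\alpha_iY_{ij}+\alpha_i^2$, and resetting a value to zero adds nothing. By (18), and since $\alpha_i\le h_i$ on $S$,
$$\langle\mathcal D(Y)\rangle\le2\sum_{i\in S}\sum_jp_{ij}(2\alpha_iu_{ij}+\alpha_i^2)\le10\,\omega^Th.$$

Let $q_i=Y_i^2/h_i$ on $S$ and $q_i=0$ elsewhere. On every edge, $(h_i-h_j)(q_i-q_j)\le(Y_i-Y_j)^2$. This is the arithmetic–geometric mean inequality if both ends lie in $S$, and an equality otherwise. Summing over the edges gives Picone's inequality,
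$$\sum_{i\in S}\omega_iY_i^2/h_i=q^TLh\le\mathcal D(Y).$$
Since $\min\{Y_i,5h_i\}\ge Y_i-Y_i^2/(20h_i)$, we conclude that
$$\sum_{i\in S}\omega_i\langle\min\{Y_i,5h_i\}\rangle\ge\omega^Th-\frac{\langle\mathcal D(Y)\rangle}{20}\ge\frac{\omega^Th}2.$$
As $y_{ij}\ge cY_i/2$, the left side of (17) is at least $c\,\omega^Th/4=\Omega\bar d/10$. This settles the present case.

For (b), let $S$ attain $H_r$, and delete the minimum term from the functions. The bounds $F\ge\sigma\|x\|^2/2+cy/2$, $y_i\ge cY_i$ and (18) remain valid, and they need only $\sigma\Lambda\le1/4$. Hence $\langle F(x_r)-F^*\rangle\ge c^2H_r/2$.

*Step 3: the case $C^2\max_iw_i\alpha_i\ge B/5$.* Say agent 1 attains the maximum. Put $d_1=c\alpha_1/2$ and $d_i=0$ for $i\ne1$, so that $R^2=c^2w_1\alpha_1/(20\sigma)$. Take $I=[-d_1,d_1]$, start all agents at $(0,d_1)$, and let
$$f_1=\frac\sigma2\|x\|^2+c|y|+c\max\{|y|-d_1\xi/R,\,0\},\qquad f_i=\frac\sigma2\|x\|^2\quad(i\ne1).$$
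These functions have the form required in Step 1, their subgradients on $X$ are bounded by $C$, and $z=0$. At $y=0$ we use the subgradient $1$ for $|y|$.

Before projection, each step of agent 1 moves $y$ by at least $2d_1$ against its sign. Hence $|y_1|=d_1$ at all times. The sum $\sum_{j\ne1}|y_j|$ does not increase at meetings without agent 1. At a meeting $\{1,j\}$ it changes by at most $|y_{1j}|-|y_j|$. Therefore
$$\sum_jp_{1j}\langle|y_j|\rangle\le\sum_jp_{1j}\langle|y_{1j}|\rangle.$$
Together with $d_1\le2|y_{1j}|+|y_j|$, this gives $\sum_jp_{1j}\langle|y_{1j}|\rangle\ge\gamma_1d_1/3$. Since $|y_{1j}|\le d_1$, relation (17) follows.

*Step 4: the case $\nu^2\alpha_w\ge B/5$.* Let $R^2=\nu^2\alpha_w/\sigma$, $X=[0,R]$ and $f_i(x)=\sigma x^2/2$. Take independent errors with
$$\epsilon_{i,k}=\pm R/\alpha_i\ \text{ with probability }\pi_i/2\text{ each},\qquad\pi_i=\alpha_i^2\nu^2/R^2\le1, \tag{19}$$
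and $\epsilon_{i,k}=0$ otherwise. They satisfy Assumption 3. A nonzero error sends the agent to $0$ or to $R$ with equal probabilities. Thus
$$\delta_{ij}\ge\pi_iR/2-(\pi_i+\alpha_i\sigma)x_{ij}.$$
Since $\sum_i\gamma_i\pi_i=\Omega\sigma$, the second identity in (13) gives $\max_i\langle x_i\rangle\ge R/4$. By (14) and (16), $\langle x_r\rangle\ge R/40$ for every $r$. □

We can now show that (7) has the exact order.

**Proposition 3.** *There are absolute constants $c_0,K>0$ with the following property. Let Assumption 1 hold and let $0<\sigma\le C/(K\ell)$. Then some instance with $n\le2$ and all $f_i$ $\sigma$-strongly convex satisfies*
$$\limsup_{k\to\infty}\frac1m\sum_i\mathsf E\|x_{i,k}-x^*\|^2\ge c_0\Big(\Big(\frac{bC}{m\sigma}\Big)^2+\frac B\sigma\Big).$$

*Proof.* Take $K\ge K_1$ and put $\beta=bC/(m\sigma)$. If $\beta^2\le c_1B/(16\sigma)$, use the instance of Lemma 4(a). Proposition 1 gives $\|x^*\|\le2\beta$. So, for every $r$,
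$$\langle\|x_r-x^*\|^2\rangle\ge\tfrac12\langle\|x_r\|^2\rangle-4\beta^2\ge c_1B/(4\sigma),$$
which suffices.

Otherwise, take no noise, $X=[-C/(2\sigma),C/(2\sigma)]$ and $f_i(x)=\sigma x^2/2-Cs_ix/2$, with $s_i$ as in (4). Then $x^*=\beta/2$. Each step produces a convex combination of $x_{ij}$ and $Cs_i/(2\sigma)$, so the projection is inactive. Relations (4) and (13) give $\sum_{i,j}p_{ij}\alpha_i\langle x_{ij}\rangle=0$. By (14), and by (15) with $K$ in place of $K_1$,
$$|\langle x_r\rangle|\le4G\Lambda\le4\sqrt{B/(K\sigma)}\le16\beta/\sqrt{Kc_1}.$$
For large $K$ this is at most $\beta/4$. Hence $\langle|x_r-x^*|^2\rangle\ge\beta^2/16$ for every $r$, which suffices in this case. □

For the convex case, let $\mathrm{Err}_r$ be the supremum of the left side of (9) over all instances of diameter at most $C_X$.

**Proposition 4.** *There is an absolute constant $K$ such that, under Assumption 1 and for $C_X\ge K\ell$,*
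$$\max_r\mathrm{Err}_r\asymp bCC_X+\kappa\Psi.$$
*If also $\nu\le C$ or $\bar\alpha\le2\alpha_w$, then for every agent $r$,*
$$\mathrm{Err}_r\asymp bCC_X+\kappa\Psi_r\asymp bCC_X+\kappa(B+C^2H_r).$$
*Instances with $n\le2$ suffice for the lower bounds.*

*Proof.* The upper bounds are (9). Under either additional condition, $\Psi_r\asymp B+C^2H_r$. For $\nu\le C$ this is immediate. For $\bar\alpha\le2\alpha_w$ it follows from $Q_r\le\bar\alpha H_r$ and $2CG\sqrt{\bar\alpha H_r}\le C^2H_r+G^2\bar\alpha$.

Let $\Phi=\Psi$ for the first assertion and $\Phi=\Psi_r$ for the second. We first find an instance of diameter at most $K_1\ell$ with
$$\langle F(x_r)-F^*\rangle\ge c_2\Phi, \tag{20}$$
where $c_2>0$ is absolute. For the first assertion we may choose the agent $r$.

Apply Lemma 4 with $\sigma=C/(K_1\ell)$. Since $F(x)-F^*\ge\sigma\|x\|^2/2$, its two parts give errors at least $c_1B/2$ and $c_1C^2H_r$ at any prescribed agent. This proves (20) for the second assertion.

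For the first assertion, $\bar Q\le\bar H^2$ gives $\Psi\le B+2C^2\bar H+C\nu\sqrt{\bar Q}$. It remains to realize the last term when $\nu>0$. Let $S$ attain $\bar Q$, and put $R=\nu\sqrt{\bar Q}\le\ell$ and $X=[0,R]$. Agents outside $S$ have $f_i(x)=Cx$ and no noise. Agents in $S$ have $f_i=0$ and the errors (19), which is possible because $\alpha_i^2\le\bar Q$ on $S$.

Suppose that $u_i=\langle x_i\rangle\le R/4$ for all $i$. On $S$ we have $\delta_{ij}=\pi_i(R/2-x_{ij})$, so (13) gives $(Lu)_i\ge\gamma_i\pi_iR/2$. By the maximum principle, $u\ge\frac{\nu^2}{2R}h^{S,\alpha^2}$. Then $\max_iu_i\ge R/2$, a contradiction. As $F(x)-F^*\ge Cx/2$, some agent has error at least $CR/8$. This proves (20).

We now pass from $F$ to $f$. Suppose first that $bCC_X\le816\,\kappa\Phi$. For the instance in (20), relation (3) gives
$$\langle f(x_r)\rangle-f^*\ge\langle f(x_r)\rangle-f(z)\ge c_2\kappa\Phi-bCK_1\ell\ge(c_2-816K_1/K)\,\kappa\Phi.$$
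For large $K$ this is at least $c_2\kappa\Phi/2$, which suffices.

Suppose instead that $bCC_X>816\,\kappa\Phi$. Let $A=\{i:\kappa w_i\ge1\}$, so that $w(A)\ge1/2$ and $|A|\le\kappa$. Put $\eta=\min\{1,b/(2\kappa)\}$. Take no noise, $X=[0,C_X]$ and
$$f_i(x)=\tfrac C2\big(s_i-\eta\mathbf 1_{\{i\in A\}}\big)x.$$
By (4),
$$F(x)-F^*\ge\tfrac14C\eta\,(C_X-x),\qquad f(x)-f^*\ge\tfrac14bCx.$$
Since $\Phi\le2C\ell$, we have $C\eta C_X\ge408\,\Phi$ for $K\ge816$. Then (8) gives $C_X-\langle x_r\rangle\le204\,\Phi/(C\eta)\le C_X/2$. Hence $\langle f(x_r)\rangle-f^*\ge bCC_X/8$, which suffices in this case. □

The condition $\bar\alpha\le2\alpha_w$ holds for equal stepsizes. It also holds for balanced stepsizes on any network, since then $\bar\alpha\le\Omega$ and $\alpha_w=\Omega m^{-2}\sum_i\gamma_i^{-1}\ge\Omega/2$.

## 6 Discussion

The formulas are easiest to read when $\gamma_i=2/m$ and $\alpha_i=\alpha$ for all $i$. Then $b=0$, $\kappa=m$ and $\bar Q=\alpha\bar H$. Also, $\bar H/\alpha$ is the largest expected hitting time of a set of stationary measure at least $1/2$. For a reversible walk, this is within absolute constant factors of the total variation mixing time $t_{\rm mix}$ of its lazy version (see [13, 14], and [15] for the threshold $1/2$). For small $\alpha$, the worst-case limiting errors are therefore of order
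$$\alpha(C^2t_{\rm mix}+\nu^2)\quad\text{for }f/m,\qquad\frac{C^2(H+\alpha)+\nu^2\alpha}\sigma\quad\text{for the mean squared distance.}$$

By (12), $H\le\alpha t_{\rm rel}$, where $t_{\rm rel}=2/(m\lambda_2)$ is the relaxation time. The table gives the order of the factor multiplying $\alpha C^2$.

| Network | $t_{\rm rel}$ | Convex, worst agent | Strongly convex |
|---|---|---|---|
| Complete graph | $1$ | $1$ | $1$ |
| Regular expander of bounded degree | $1$ | $\log m$ | $1$ |
| Cycle | $m^2$ | $m^2$ | $m^2$ |
| Complete graph with a weakly attached pair | $m$ | $m$ | $1$ |

In the last row $P$ is symmetric, $P_{12}=1-1/m$, $P_{1j}=P_{2j}=1/(m(m-2))$ for $j\ge3$, and the remaining off-diagonal entries are equal. The walk stays in $\{1,2\}$ for $m$ steps on average. For large $m$, from any other agent it leaves a given light set in one step with probability bounded below, and it enters the pair with probability $O(m^{-2})$. Thus $H=O(\alpha)$, and $H_r=O(\alpha)$ for all $r\ge3$.

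The lower bounds concern algorithm (2) only. Their instances depend on the network and the stepsizes, and those for the noise terms use rare large errors, as Assumption 3 permits. We have not optimized the absolute constants. We leave open the exact order for stepsizes above the thresholds stated here, and for a prescribed agent when both $\nu\gg C$ and $\bar\alpha\gg\alpha_w$.
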